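\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\mathrm{d}}
\newcommand\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Synchronized L\'evy Queues with Finite Buffers\\ and Merging Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fluid network driven by a multivariate L\'evy process without negative jumps, in which any of the buffers may be finite and overflow is lost. The stations form either a line, with subordinators driving all stations but the first, or a tree of merging streams with subordinator inputs, independent branches and processing rates that do not increase downstream. A finite recursion in scale functions gives the joint law of the buffer contents, both at an exponential time after an empty start and in steady state. It also decides whether a steady state exists. For a line, the steady-state content vector is a sum of independent vectors truncated at the buffer sizes; with infinite buffers this is the theorem of Kella and Boxma. For infinite buffers we also allow jumps of both signs, and give a closed formula for the joint transform of initially empty parallel queues whose net inputs are not monotone and are pairwise either ordered or independent.
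\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60G51, 60K25, 90B15.

\section{Introduction}

We study $n$ stations through which fluid flows towards a single exit. Station $v$ has a buffer of size $K_v\in(0,\infty]$, and fluid that does not fit is lost. The network is driven by a multivariate L\'evy process $X$ without negative jumps. In the simplest layout the stations are in series and $X_2,\ldots,X_n$ are subordinators. If moreover all buffers are infinite, the partial sums of the contents are the workloads of $n$ parallel queues with ordered net inputs $X_1,\,X_1+X_2,\ldots$. These are the synchronized L\'evy queues of Kella and Boxma \cite{kb}, whose main theorem gives their steady-state Laplace-Stieltjes transform (LST). We extend that theorem to finite buffers and to merging streams. When streams merge we require subordinator inputs, independence between branches, and processing rates that do not increase downstream.

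The theorem of \cite{kb} builds on \cite{kw,kella,bbrw}. D\k{e}bicki, Dieker and Rolski \cite{ddr} obtain product formulas for totally ordered inputs, and their Proposition~3.1 allows jumps of both signs. Markov additive input is treated in \cite{dm}, and two coupled queues with independent inputs in \cite{bi}. All these network results concern infinite buffers. The tree networks solved in \cite{ddr} split streams but do not merge them, a restriction that is still present in the recent paper \cite{dkm}. For finite buffers, the closest results we know concern two stations with on-off input \cite{ks,sz}, where \cite{sz} relates the finite to the infinite buffer by a proportionality result, and a single station \cite{pistorius,app,ivanovs,mrs}. For merging, the closest work concerns independent on-off sources that feed one buffer \cite{cohen,bd} or a line of infinite buffers \cite{as}.

Theorem~\ref{thm1} gives the joint law of all contents at an exponential time, for an initially empty network, without moment or stability assumptions. The recursion visits each station once and uses one scale function there. A station where streams merge costs in addition Laplace inversions and an analytic continuation. Theorem~\ref{thm2} gives the exact stability condition, the steady-state law and the loss rates. For a line, Corollary~\ref{cor1} shows that the decomposition of \cite{kb} into $n$ independent vectors persists for arbitrary buffer sizes, with modified summands and a final truncation. Theorem~\ref{thm3} and Corollary~\ref{cor2} return to parallel queues with infinite buffers. They give a closed formula at every fixed time, for jumps of both signs, provided that no net input is monotone and any two are ordered or independent.

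Several ideas are borrowed. Observing a station on the local time scale of its predecessor goes back to \cite{kw,kella}, and the limit that identifies the factors in Corollary~\ref{cor1} is taken from \cite{kb}. Lemma~\ref{lem:regen} is an elementary form of the compensation formula of excursion theory \cite{maisonneuve}. Multiplying the emptiness probabilities of independent systems is classical \cite{kingman,cohen}.

Section~\ref{model} describes the network and collects four lemmas. The theorems are proved in Section~\ref{main}, which closes with remarks on related models and on the scope of the results.

\section{The model and preliminaries}
\label{model}

The stations $1,\ldots,n$ are the vertices of a tree whose edges point towards the root $n$. We write $u\prec v$ if $u$ is strictly upstream of $v$, and $C(v)$ for the set of stations that feed $v$ directly. We call $v$ a {\em leaf}, a {\em link} or a {\em junction} according as $|C(v)|$ is $0$, $1$ or at least $2$. For a vector $\alpha$, we let $\alpha_{\succeq v}$ agree with $\alpha$ on $\{j:j\succeq v\}$ and vanish elsewhere, and similarly for other sets of stations. The $v$th unit vector is $\mathbf 1_v$.

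Let $X$ be a L\'evy process in $\R^n$ without negative jumps, with its usual filtration $(\mathcal F_t)$, and with $Ee^{-\alpha^TX(t)}=e^{\varphi(\alpha)t}$ for $\alpha\in\R_+^n$. Put $Y_v=\sum_{u\preceq v}X_u$. The zero process counts as a subordinator. We assume one of the following.
\begin{itemize}
\item[(A)] The tree is the line $1\prec\ldots\prec n$, the processes $X_2,\ldots,X_n$ are subordinators, and $Y_n$ is not a subordinator.
\item[(B)] The tree is arbitrary and $X_v(t)=J_v(t)+\big(\sum_{c\in C(v)}r_c-r_v\big)t$, where $J$ is a driftless $n$-dimensional subordinator. The rates are positive, $r_u\ge r_v$ if $u\prec v$, and $J_u,J_v$ are independent if $u,v$ are incomparable.
\end{itemize}
In (A) the process $X_1$ may have unbounded variation. In (B), $J_v$ is the external input and $r_v$ the processing rate of station $v$. In both cases the inputs along a route may be dependent, and $X_v$ is a subordinator unless $v$ is a leaf.

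The contents are defined, working downstream, by
\begin{equation}\label{eq:W}
W_v=W_v(0)+N_v+L_v-U_v\in[0,K_v],\qquad N_v=X_v-\sum_{c\in C(v)}L_c .
\end{equation}
The unused capacity $L_v$ and the loss $U_v$ are nondecreasing, right continuous and start at zero. The measure $\de L_v$ is carried by $\{W_v=0\}$, and $\de U_v$ by $\{W_v=K_v\}$. Unless stated otherwise, $W(0)=0$.

We use the following standard properties of this Skorokhod problem \cite{klrs,bkr}. It has a unique solution, and $L_v$ is continuous when $N_v$ has no negative jumps. Raising the initial content and the increments of $N_v$ raises $W_v$ and the increments of $U_v$, and lowers the increments of $L_v$. By induction, all $L_v$ are continuous and the network is monotone in its initial state. Hence $W(t)$, started empty, is stochastically nondecreasing in $t$.

Let $I_v=\{t: W_u(t)=0\text{ for all }u\preceq v\}$. The {\em clock} of station $v$ is
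\begin{equation}
\ell_v(t)=\begin{cases}L_c(t)&\text{if }C(v)=\{c\},\\[2pt]
\int_0^t\prod_{c\in C(v)}1_{I_c}(s)\,\de s&\text{otherwise.}\end{cases}
\end{equation}
Thus $\ell_v(t)=t$ at a leaf. Put $a_v=1$ at a link and $a_v=r_v$ at a junction.

\begin{lemma}\label{lem:path}
Almost surely, the following hold for every $v$.
\begin{itemize}
\item[(i)] $\de L_v$ is carried by $I_v$. In case (B), $\de L_v=r_v1_{I_v}\de t$.
\item[(ii)] If $v$ is not a leaf, then $N_v+a_v\ell_v$ is nondecreasing and $\de L_v\le a_v\,\de\ell_v$.
\item[(iii)] $L_v(t)>0$ and $\ell_v(t)>0$ for all $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The continuous part of the Stieltjes measure of a function of bounded variation does not charge a level set of that function. Therefore, whenever $N_v$ has bounded variation, with continuous part $N_v^{\rm cont}$,
\begin{equation}\label{eq:level}
\de L_v=-1_{\{W_v=0\}}\,\de N_v^{\rm cont}.
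\end{equation}
This gives (i) at a leaf in case (B). At the leaf in case (A), (i) holds by definition. Now let $v$ be another station and assume (i) upstream of it. At a link, $N_v+\ell_v=X_v$ is nondecreasing. In case (B),
\begin{equation}\label{eq:NB}
N_v(t)=J_v(t)+\int_0^t\Big(\sum_{c\in C(v)}r_c1_{\{s\notin I_c\}}-r_v\Big)\de s ,
\end{equation}
and the integrand equals $-r_v$ on $\bigcap_cI_c$ and is nonnegative elsewhere. So $N_v+a_v\ell_v$ is nondecreasing at a junction as well, and \eqref{eq:level} gives $\de L_v\le a_v\de\ell_v$. Hence $\de L_v$ is carried by $\{W_v=0\}\cap\bigcap_cI_c=I_v$. In case (B), \eqref{eq:level} and \eqref{eq:NB} show that its density there is $r_v$.

Summing \eqref{eq:W} gives
\begin{equation}\label{eq:Z}
Z_v:=\sum_{u\preceq v}W_u=Y_v-\sum_{u\preceq v}U_u+L_v ,
\end{equation}
so $L_v\ge-Y_v$. In case (A), $Y_v$ has no negative jumps and is not a subordinator, so it enters $(-\infty,0)$ immediately, and (iii) follows. In case (B), $Y_v(t)/t\to-r_v$ as $t\downarrow0$. By (i), each $I_v$ then has density one at $0$. So has any intersection of these sets, and (iii) follows again.
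\end{proof}

By (i) and \eqref{eq:Z}, if all buffers are infinite then $Z_v$ is the reflection of $Y_v$ at zero. Case (A) then contains the model of \cite{kb}.

Transforms will be computed for an untruncated version of $W$. Let $\sigma_v(t)=\inf\{s:\ell_v(s)=\ell_v(t)\}$ and, for $t>0$,
\begin{equation}\label{eq:V}
V_v(t)=W_v(t)+U_v(t)-U_v(\sigma_v(t)-).
\end{equation}
This is the content plus the loss since the clock last moved. By (ii), on an interval where $\ell_v$ is constant, $L_v$ is constant and $W_v$ is nondecreasing. So if $\de U_v$ charges $[\sigma_v(t),t]$, then $W_v(t)=K_v$. Consequently
\begin{equation}\label{eq:min}
W(t)=V(t)\wedge K\quad\text{coordinatewise.}
\end{equation}

Next we recall the theory of one queue. An {\em exponent} is a function $f(\theta)=\log Ee^{-\theta\xi(1)}-\kappa$ on $\R_+$, where $\kappa\ge0$ and $\xi$ is a L\'evy process without negative jumps that is not a subordinator. Its scale function $w$ is the continuous nondecreasing function on $\R_+$, positive on $(0,\infty)$, with $\int_0^\infty e^{-\theta y}w(y)\de y=1/f(\theta)$ for large $\theta$. For a buffer size $K<\infty$ put
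\begin{equation}\label{eq:finite}
\begin{split}
\Psi_K[f]&=\frac{\kappa\, w(K)}{1+\kappa\int_0^Kw(y)\de y},\\
m_K[f](\theta)&=e^{-\theta K}w(K)+(\theta-\Psi_K[f])\int_0^Ke^{-\theta y}w(y)\de y .
\end{split}
\end{equation}
Let $\Psi_\infty[f]$ be the largest zero of $f$, and let
\begin{equation}\label{eq:infinite}
m_\infty[f](\theta)=\frac{\theta-\Psi_\infty[f]}{f(\theta)},
\end{equation}
understood as a limit at zeros of $f$.

\begin{lemma}\label{lem:one}
Let $\kappa>0$ and $0<K\le\infty$. Let $\bar W$ be $\xi$ reflected in $[0,K]$ and started at $0$, with lower regulator $\bar L$. Then
\[
E\int_0^\infty e^{-\kappa x}\de\bar L(x)=\frac1{\Psi_K[f]},\qquad
E\int_0^\infty e^{-\kappa x-\theta\bar W(x)}\de x=\frac{m_K[f](\theta)}{\Psi_K[f]} .
\]
\end{lemma}

\noindent
This lemma is known. For $K<\infty$ the first identity is in \cite[Theorem~1]{app}. The second follows by partial integration from the fact that the $\kappa$-potential measure of $\bar W$ is $w(\de y)/\Psi_K[f]-w(y)\de y$ on $[0,K]$, where $w(\de y)$ has mass $w(0)$ at $0$; see \cite{pistorius} or \cite[Theorem~2]{ivanovs}. For $K=\infty$ the identities are the Wiener-Hopf factors of $\xi$ \cite[Chapter~8]{kyprianou}. If $\xi$ is a pure drift, they are immediate.

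We also need a continuity property. Suppose that exponents $f_j$ increase to an exponent $f$. Since $\theta/f_j(\theta)$ is the LST of $w_j(\de y)$, the extended continuity theorem \cite[XIII.1]{feller} gives $w_j\to w$ on $(0,\infty)$. Hence both quantities in \eqref{eq:finite} converge. Also $\Psi_\infty[f_j]\to\Psi_\infty[f]$, since $f>0$ beyond its largest zero, and so \eqref{eq:infinite} converges wherever $f(\theta)\ne0$.

We turn to regeneration. Let $(\ell,\mathcal D)$ be either $(\ell_v,\{u:u\prec v\})$ or $(L_v,\{u:u\preceq v\})$, and let $T(x)=\inf\{t:\ell(t)>x\}$. We denote this inverse by $T_v$ in the first case and by $\tau_v$ in the second. By Lemma~\ref{lem:path} and right continuity, $T(0)=0$, and the stations in $\mathcal D$ are empty at $T(x)$ when $T(x)<\infty$.

Say that a process or random measure {\em restarts} if, for each $x$, its part after $T(x)$ is a.s.\ obtained from $X(T(x)+\cdot)-X(T(x))$ in the same way as the whole is obtained from $X$. This holds for $\de\ell$, and for $W_u$, $\de L_u$ and $\de\ell_u$ with $u\in\mathcal D$. It also holds for $V_u$, $u\in\mathcal D$, because Lemma~\ref{lem:path}(iii) gives $\sigma_u(t)>T(x)$ for $t>T(x)$. In particular $T$ is a possibly killed subordinator, and by renewal theory
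\begin{equation}\label{eq:rate}
\ell(t)/t\to1/ET(1)\quad\text{a.s.\ and in mean, as }t\to\infty .
\end{equation}

\begin{lemma}\label{lem:regen}
Let $D(t)$ be a linear combination of $t$, the $X_j(t)$ and the $L_u(t)$, $u\in\mathcal D$, with $D+a\ell\ge0$ for some constant $a$. Let $A$ be a random measure that restarts, such that $g(x)=E\int_{(0,T(x)]}e^{-D}\de A$ is finite for all $x$. Then there are constants $\omega\in\R$ and $M\ge0$ with
\begin{equation}\label{eq:omega}
E\big[e^{-D(T(x))};\,T(x)<\infty\big]=e^{\omega x},\qquad g(x)=M\int_0^xe^{\omega y}\de y .
\end{equation}
For every nonnegative process $h$ that is predictable for $(\mathcal F_{T(x)})$,
\begin{equation}\label{eq:comp}
E\int_{(0,\infty)} h(\ell(t))e^{-D(t)}A(\de t)=M\,E\int_{(0,\infty)} h(\ell(t))e^{-D(t)}\de\ell(t).
\end{equation}
\end{lemma}

\begin{proof}
By the strong Markov property the first expectation in \eqref{eq:omega} is multiplicative in $x$. It is positive for small $x$ and at most $e^{ax}$, so it equals $e^{\omega x}$. Likewise $g(x+y)=g(x)+e^{\omega x}g(y)$. If $\omega=0$, then $g$ is additive and monotone, hence linear. Otherwise, exchanging $x$ and $y$ shows that $g(x)/(e^{\omega x}-1)$ is constant. This proves \eqref{eq:omega}.

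Take $h=1_G1_{(x,y]}$ with $G\in\mathcal F_{T(x)}$. The condition $x<\ell(t)\le y$ means $T(x)<t\le T(y)$. So both sides of \eqref{eq:comp} equal $E[1_Ge^{-D(T(x))};T(x)<\infty]\,g(y-x)$. Since $\ell(t)>0$ for $t>0$, both sides define $\sigma$-finite measures on the predictable subsets of $\Omega\times(0,\infty)$. They agree on a generating $\pi$-system, hence everywhere.
\end{proof}

The last lemma says that exponential weights preserve independence. In it, $X$ may be any L\'evy process and $\varphi$ is also used for complex arguments.

\begin{lemma}\label{lem:ind}
Let $\gamma$ be purely imaginary, or let $\gamma\in\R_+^n$ and $X$ have no negative jumps. Let $S_1,\ldots,S_d$ be disjoint sets of coordinates, such that any two coordinates from different sets are independent. For purely imaginary vectors $z^i$ supported on $S_i$,
\begin{equation}\label{eq:add}
\varphi\Big(\gamma+\sum_iz^i\Big)-\varphi(\gamma)=\sum_i\big(\varphi(\gamma+z^i)-\varphi(\gamma)\big).
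\end{equation}
If $\Phi_i$ is a bounded functional of the coordinates in $S_i$ on $[0,t]$, then
\begin{equation}\label{eq:fact}
e^{-\varphi(\gamma)t}E\Big[e^{-\gamma^TX(t)}\prod_i\Phi_i\Big]=\prod_i\Big(e^{-\varphi(\gamma)t}E\big[e^{-\gamma^TX(t)}\Phi_i\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Independent coordinates have uncorrelated Brownian parts and no common jumps. So \eqref{eq:add} holds term by term in the L\'evy-Khinchin formula. Applied on each interval of a partition of $[0,t]$, it gives \eqref{eq:fact} when each $\Phi_i$ is an imaginary exponential of finitely many increments. Uniqueness of Fourier transforms of complex measures and a monotone class argument give the general case.
\end{proof}

\section{The main results}
\label{main}

We first solve the network at an exponential time, then pass to the steady state and to the decomposition for a line. The last part treats infinite buffers with jumps of both signs.

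Working downstream, we attach to each station $v$ functions of $\alpha\in\R_+^n$ and $q>0$. The first two are
\begin{align}
\varphi_v&=\varphi(\alpha_{\succeq v})-q,& M_v&=1&&\text{at a leaf},\label{eq:leaf}\\
\varphi_v&=\alpha_v-\psi_c,& M_v&=F_c&&\text{if }C(v)=\{c\}.\label{eq:link}
\end{align}
At a junction, for $c\in C(v)$, let $p_c$ and $G_c$ be the functions of $t$ with
\begin{equation}\label{eq:pG}
\int_0^\infty e^{-qt}p_c(t)\de t=\frac1{r_c(\psi_c-\alpha_v)},\qquad
\int_0^\infty e^{-qt}G_c(t)\de t=\frac{F_c}{\psi_c-\alpha_v}
\end{equation}
for large $q$. With $q'=q+(|C(v)|-1)\varphi(\alpha_{\succeq v})$, define $\varphi_v$ and $M_v$ by
\begin{equation}\label{eq:junction}
-\frac1{\varphi_v}=\int_0^\infty e^{-q't}\prod_{c\in C(v)}p_c(t)\,\de t,\qquad
-\frac{M_v}{\varphi_v}=\int_0^\infty e^{-q't}\prod_{c\in C(v)}G_c(t)\,\de t
\end{equation}
for $q>r_v\alpha_v$, and by analytic continuation in $q$ for the other $q>0$. Finally, at every station, regard $\varphi_v$ as a function of $\alpha_v$ with all other arguments fixed, and put
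\begin{equation}\label{eq:buffer}
\psi_v=\Psi_{K_v}[\varphi_v],\qquad m_v=m_{K_v}[\varphi_v](\alpha_v),\qquad F_v=M_vm_v .
\end{equation}

\begin{theorem}\label{thm1}
Assume (A) or (B), and let $K_1,\ldots,K_n\in(0,\infty]$. The recursion \eqref{eq:leaf}--\eqref{eq:buffer} is well defined. If the network starts empty and $e_q$ is an independent exponential time with rate $q$, then $W(e_q)=V(e_q)\wedge K$, where
\begin{equation}\label{eq:main}
Ee^{-\alpha^TV(e_q)}=\frac{q\,F_n(\alpha,q)}{\psi_n(q)},\qquad\alpha\in\R_+^n .
\end{equation}
\end{theorem}

\begin{proof}
We define $\varphi_v$ and $M_v$ probabilistically, prove \eqref{eq:main}, and then check \eqref{eq:leaf}--\eqref{eq:junction}. Put
\[
B_v(t)=qt+\sum_{j\succ v}\alpha_jX_j(t),\qquad D_v=B_v+\alpha_vN_v,\qquad Q_v=\sum_{u\preceq v}\alpha_uV_u .
\]
The process $B_v$ is increasing; we set $B_v(\infty)=D_v(\infty)=\infty$. If $v$ is not a leaf, then $D_v(t)+a_v\alpha_v\ell_v(t)\ge qt$. So Lemma~\ref{lem:regen} applies with
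\[
\ell=\ell_v,\qquad D=D_v,\qquad A(\de t)=\exp\Big(-\sum_{c\in C(v)}Q_c(t)\Big)\de t .
\]
Let $\varphi_v$ and $M_v$ be the resulting constants $\omega$ and $M$. At a leaf, \eqref{eq:omega} and \eqref{eq:comp} hold trivially with the values \eqref{eq:leaf}.

\medskip\noindent
{\em Step 1: on its own clock, station $v$ is a L\'evy queue.}
For $x<\ell_v(\infty)$, let $\xi,\bar W,\bar L,\bar U$ be $N_v,W_v,L_v,U_v$ evaluated at $T_v(x)$. We claim that $(\bar W,\bar L,\bar U)$ solves the Skorokhod problem for $\xi$ on $[0,K_v]$. This is clear at a leaf. Otherwise, $\de\bar L$ and $\de\bar U$ are the images of $\de L_v$ and $\de U_v$ under $\ell_v$. We have $T_v(\ell_v(t))=t$ for $\de\ell_v$-almost every $t$, hence for $\de L_v$-almost every $t$. So $\de\bar L$ is carried by $\{\bar W=0\}$. If $W_v(t)=K_v$, then $W_v(T_v(\ell_v(t)))=K_v$, because $W_v$ does not decrease while the clock stands still. So $\de\bar U$ is carried by $\{\bar W=K_v\}$, and the claim follows.

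Let $\zeta$ be the first $x$ at which $B_v(T_v(x))$ exceeds an independent unit exponential variable. Then $P(\zeta>x\mid X)=e^{-B_v(T_v(x))}$. Write $\varphi_v(\theta)$ for the value of $\varphi_v$ at $\alpha_v=\theta$. For $0=x_0<\ldots<x_k$ and $\theta_i\ge0$, restarting at the times $T_v(x_i)$ gives
\[
E\Big[e^{-\sum_i\theta_i(\xi(x_i)-\xi(x_{i-1}))};\,\zeta>x_k\Big]=\prod_ie^{(x_i-x_{i-1})\varphi_v(\theta_i)} .
\]
Thus $\xi$ on $[0,\zeta)$ is distributed as a L\'evy process killed at an independent exponential time with rate $\kappa=-\varphi_v(0)>0$. It has no negative jumps, by assumption at a leaf and by Lemma~\ref{lem:path}(ii) elsewhere. It is not a subordinator, because $\bar L(x)>0$ for $x>0$. Hence $\varphi_v$ is an exponent and \eqref{eq:buffer} makes sense. Lemma~\ref{lem:one} gives
\begin{align}
E\int_0^\infty e^{-B_v}\de L_v&=E\int_0^\zeta\de\bar L(x)=\frac1{\psi_v},\label{eq:s1}\\
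E\int_0^\infty e^{-B_v-\alpha_vW_v}\de\ell_v&=E\int_0^\zeta e^{-\alpha_v\bar W(x)}\de x=\frac{m_v}{\psi_v}.\label{eq:s2}
\end{align}

\noindent
{\em Step 2: back to real time.}
Let $R=\bar L-\bar U$. For $t>0$, the times $T_v(x)$ increase strictly to $\sigma_v(t)$ as $x\uparrow\ell_v(t)$. Also, $L_v$ is continuous, and it is constant on $[\sigma_v(t),t]$. So \eqref{eq:W} and \eqref{eq:V} give
\[
V_v(t)=N_v(t)+R(\ell_v(t)-).
\]
Apply \eqref{eq:comp} to the left continuous adapted process $h(x)=e^{-\alpha_vR(x-)}1_{\{x\le\ell_v(\infty)\}}$, for which $h(\ell_v)e^{-D_v}=e^{-B_v-\alpha_vV_v}$. For $\de\ell_v$-almost every $t$ we have $\sigma_v(t)=t$ and $U_v(t)=U_v(t-)$, so $V_v(t)=W_v(t)$. With \eqref{eq:s2} we obtain
\begin{equation}\label{eq:s3}
E\int_0^\infty e^{-B_v-Q_v}\de t=M_v\,E\int_0^\infty e^{-B_v-\alpha_vW_v}\de\ell_v=\frac{F_v}{\psi_v}.
\end{equation}
For $v=n$ this is \eqref{eq:main}, and \eqref{eq:min} gives $W(e_q)$.

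\medskip\noindent
{\em Step 3: the output of station $v$.}
Apply Lemma~\ref{lem:regen} with $\ell=L_v$, $D=B_v$ and $A(\de t)=e^{-Q_v}\de t$. The left side of \eqref{eq:s1} is $\int_0^\infty e^{\omega x}\de x$, so $\omega=-\psi_v$. Taking $h=1$ and using \eqref{eq:s3} gives $M=F_v$. Thus
\begin{equation}\label{eq:s4}
Ee^{-B_v(\tau_v(x))}=e^{-\psi_vx},\qquad
E\int_0^{\tau_v(x)}e^{-B_v-Q_v}\de t=F_v\int_0^xe^{-\psi_vy}\de y .
\end{equation}
In particular $\psi_v\to\infty$ as $q\to\infty$. For $\theta<\psi_v$, the choice $h(x)=e^{\theta x}$ gives
\begin{equation}\label{eq:s5}
E\int_0^\infty e^{\theta L_v-B_v}\de L_v=\frac1{\psi_v-\theta},\qquad
E\int_0^\infty e^{\theta L_v-B_v-Q_v}\de t=\frac{F_v}{\psi_v-\theta}.
\end{equation}

\noindent
{\em Step 4: links.}
If $C(v)=\{c\}$, then $T_v=\tau_c$ and $D_v=B_c-\alpha_vL_c$. So \eqref{eq:s4} gives $\varphi_v=\alpha_v-\psi_c$. Since $0\le L_c\le x$ on $[0,\tau_c(x)]$, it also gives
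\[
M_v=\lim_{x\downarrow0}\frac1xE\int_0^{\tau_c(x)}e^{\alpha_vL_c-B_c-Q_c}\de t=F_c .
\]

\noindent
{\em Step 5: junctions.}
Here (B) holds. With $\gamma=\alpha_{\succeq v}$, put
\[
p_c(t)=E\big[e^{-\gamma^TX(t)+\alpha_vL_c(t)};\,t\in I_c\big],\qquad
G_c(t)=Ee^{-\gamma^TX(t)+\alpha_vL_c(t)-Q_c(t)} .
\]
These functions satisfy \eqref{eq:pG}, by \eqref{eq:s5} and Lemma~\ref{lem:path}(i). For $q>r_v\alpha_v$, \eqref{eq:NB} gives $D_v(t)\ge(q-r_v\alpha_v)t$, so $\varphi_v<0$. By \eqref{eq:omega}, and \eqref{eq:comp} with $h=1$,
\[
\int_0^\infty E\Big[e^{-D_v(t)}\prod_c1_{I_c}(t)\Big]\de t=-\frac1{\varphi_v},\qquad
\int_0^\infty E\Big[e^{-D_v(t)}\prod_ce^{-Q_c(t)}\Big]\de t=-\frac{M_v}{\varphi_v}.
\]
Now $e^{-D_v(t)}=e^{-qt-\gamma^TX(t)}\prod_ce^{\alpha_vL_c(t)}$, with $L_c(t)\le r_ct$. Moreover $L_c$, $I_c$ and $Q_c$ depend only on the coordinates $u\preceq c$. Lemma~\ref{lem:ind} therefore turns the last display into \eqref{eq:junction}.

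Finally, by \eqref{eq:omega} with $x=1$, both $e^{\varphi_v}$ and $M_v\int_0^1e^{\varphi_vy}\de y$ are Laplace transforms in $q$ of positive measures, finite for $q>0$. So $\varphi_v$ and $M_v$ are real analytic in $q>0$, which justifies the continuation.
\end{proof}

\noindent
{\bf The steady state}
\\
Let $\varphi_v^0(\theta)=\lim_{q\downarrow0}\varphi_v(\theta\mathbf 1_v,q)$, and let $w_v^0$ be its scale function. Working downstream, and stopping if a value is not positive, define
\begin{equation}\label{eq:b}
b_v=\begin{cases}\sum_{c\in C(v)}b_c-EX_v(1)&\text{if }K_v=\infty,\\[2pt]
\lambda_v/w_v^0(K_v)&\text{if }K_v<\infty.\end{cases}
\end{equation}
Here $\lambda_v=1$ at a leaf, $\lambda_v=b_c$ if $C(v)=\{c\}$, and $\lambda_v=\prod_{c\in C(v)}(b_c/r_c)$ at a junction. The mean $EX_v(1)$ may be $+\infty$.

\begin{theorem}\label{thm2}
Assume (A) or (B), and let the initial state be arbitrary. If \eqref{eq:b} produces a value $b_v\le0$, then $K_v=\infty$ and $W_v(t)\to\infty$ in probability. Otherwise $W(t)$ converges in distribution to $W^*=V^*\wedge K$, where $V^*$ is a finite random vector with
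\begin{equation}\label{eq:stat}
Ee^{-\alpha^TV^*}=b_n\lim_{q\downarrow0}F_n(\alpha,q).
\end{equation}
In that case the long-run loss rate at a finite buffer $v$ is $EX_v(1)+b_v-\sum_{c\in C(v)}b_c$.
\end{theorem}

\begin{proof}
Start the network empty. We show by induction that $L_v(t)/t\to\max(b_v,0)$ a.s., whenever $b_u>0$ for all $u\prec v$.

First, $\ell_v(t)/t\to\lambda_v$. Only a junction needs an argument. There $P(t\in I_c)$ is nonincreasing in $t$, so by Lemma~\ref{lem:path}(i) and \eqref{eq:rate} it tends to $b_c/r_c$. By independence $E\ell_v(t)/t\to\lambda_v$, and \eqref{eq:rate} applies again. Hence $ET_v(1)=1/\lambda_v<\infty$. Step~1 above, with $q=0$, now shows that $\varphi_v^0$ is an exponent, namely that of $N_v\circ T_v$.

If $K_v=\infty$, then $L_v(t)=-\inf_{s\le t}N_v(s)$ and $N_v(t)/t\to-b_v$, which proves the assertion. If $K_v<\infty$, take $\alpha=0$, so that $e^{-\kappa}=Ee^{-qT_v(1)}$ and $e^{-\psi_v}=Ee^{-q\tau_v(1)}$. As $q\downarrow0$, we have $\kappa/q\to1/\lambda_v$ and $\psi_v/q\to E\tau_v(1)$. By \eqref{eq:finite} and the continuity property, $\psi_v/\kappa\to w_v^0(K_v)$. So $b_v>0$ and $E\tau_v(1)=1/b_v$, and \eqref{eq:rate} completes the induction.

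Suppose $b_v\le0$. Then $K_v=\infty$ and $E\tau_v(1)=\infty$. Take $\alpha=\theta\mathbf 1_v$ with $\varphi_v^0(\theta)>0$. Equation \eqref{eq:s3} reads
\[
Ee^{-\theta W_v(e_q)}=\frac q{\psi_v}\,M_v\,\frac{\theta-\psi_v}{\varphi_v}.
\]
As $q\downarrow0$, the first factor tends to zero and the last stays bounded. So does $M_v$: it is $1$ at a leaf, and elsewhere \eqref{eq:omega} gives $M_v\le e^{a_v\theta}ET_v(1)$ once $\varphi_v\ge0$. By monotonicity, $W_v(t)\to\infty$ in probability, from any initial state.

Suppose that all $b_v$ are positive. As $q\downarrow0$, we have $\psi_n\to0$ and $q/\psi_n\to b_n$. By \eqref{eq:s4} with $x=1$,
\[
\frac{qF_n}{\psi_n}\to b_nF_n(\alpha,0+)=\frac1{E\tau_n(1)}\,E\int_0^{\tau_n(1)}e^{-\alpha^TV(t)}\de t .
\]
This is the LST of a finite vector $V^*$, so $W(e_q)$ converges in distribution to $V^*\wedge K$. Since $Ee^{-\alpha^TW(t)}$ is monotone in $t$, it has the same limit as its Abel means. The loss rates follow on dividing \eqref{eq:W} by $t$.

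Lastly, let $W'\ge W$ start from another state. We show that $W'=W$ eventually. Assume that the two agree upstream of $v$ from a finite time $t_0$ on. If $W_v'$ never vanished after $t_0$, the comparison properties would give
\[
0\le W_v'(t)-W_v(t)\le W_v'(t_0)-\big(L_v(t)-L_v(t_0)\big),
\]
which is impossible because $L_v(t)\to\infty$. So $W_v'$ vanishes at some time after $t_0$, and it equals $W_v$ from then on.
\end{proof}

\noindent
{\bf Workload decomposition for a line}
\\
For a line we may put $q=0$ from the outset. The recursion becomes
\begin{equation}\label{eq:line}
\varphi_1=\varphi(\alpha),\qquad
\psi_k(\alpha_{k+1},\ldots,\alpha_n)=\Psi_{K_k}[\varphi_k],\qquad
\varphi_{k+1}=\alpha_{k+1}-\psi_k ,
\end{equation}
where $\varphi_k$ is again regarded as a function of $\alpha_k$.

\begin{corollary}\label{cor1}
Assume (A) and $b_1,\ldots,b_n>0$, and put $b_0=1$. There are independent nonnegative random vectors $\Xi^1,\ldots,\Xi^n$, with $\Xi^k_j=0$ for $j<k$, such that
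\begin{equation}\label{eq:decomp}
W^*\sim K\wedge(\Xi^1+\ldots+\Xi^n),\qquad
Ee^{-\alpha^T\Xi^k}=\frac{b_k}{b_{k-1}}\,m_{K_k}[\varphi_k](\alpha_k).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:leaf}, \eqref{eq:link} and \eqref{eq:buffer}, $F_n=m_1\cdots m_n$. Apply Lemma~\ref{lem:regen} with $\ell=L_k$, $D=B_k$ and $\de A=e^{-\alpha_kW_k}\de\ell_k$. By \eqref{eq:s2} its finiteness condition holds, and by \eqref{eq:s1} and \eqref{eq:s2} its constant $M$ is $m_k$. Thus
\begin{equation}\label{eq:mk}
m_k\int_0^xe^{-\psi_ky}\de y=E\int_0^{\tau_k(x)}e^{-B_k-\alpha_kW_k}\de\ell_k .
\end{equation}
Let $q\downarrow0$, using monotone convergence. The right side becomes the LST of a measure on $\{0\}^{k-1}\times\R_+^{n-k+1}$ with mass $E\ell_k(\tau_k(x))$. This mass is $xb_{k-1}/b_k$, because $\ell_k\circ\tau_k$ is a subordinator that grows at rate $b_{k-1}/b_k$. By \eqref{eq:s4}, the limit of $\psi_k$ is continuous in $\alpha$. Hence so is $m_k(\alpha,0+)$. Divide \eqref{eq:mk} by the mass and let $x\downarrow0$. The continuity theorem shows that $m_k(\alpha,0+)b_k/b_{k-1}$ is the LST of a vector $\Xi^k$ as required. By \eqref{eq:stat}, $V^*\sim\Xi^1+\ldots+\Xi^n$.

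It remains to identify $m_k(\alpha,0+)$. As $q\downarrow0$, the exponents $\varphi_k$ increase to a limit, which is an exponent by Step~1 with $q=0$. By the continuity property the limits satisfy \eqref{eq:line}, and $m_k(\alpha,0+)=m_{K_k}[\varphi_k](\alpha_k)$ except possibly at the at most two zeros of $\varphi_k$. Continuity in $\alpha$ removes the exception.
\end{proof}

If all buffers are infinite, then $b_k=-EY_k(1)$ and $\psi_n=0$. Induction in \eqref{eq:line} shows that $\varphi(\psi_k,\ldots,\psi_k,\alpha_{k+1},\ldots,\alpha_n)=0$, and \eqref{eq:decomp} becomes
\[
Ee^{-\alpha^TW^*}=-EY_n(1)\,\frac{\alpha_1-\psi_1}{\varphi(\alpha)}\prod_{k=2}^n\frac{\alpha_k-\psi_k}{\alpha_k-\psi_{k-1}} .
\]
This is the product form of Theorem~1 of \cite{kb}.

\bigskip\noindent
{\bf Remark 1.}
A finite buffer can stabilize the stations behind it. Let $n=2$, $K_1=K<\infty$, $K_2=\infty$ and $\varphi(\alpha)=\alpha_1^2-c\alpha_2$ with $c>0$. Then $X_1$ is a driftless Brownian motion and $EY_2(1)>0$. With $s=\sqrt{c\alpha_2}$, the scale function of $\varphi_1$ is $\sinh(sy)/s$. So $\psi_1=s\tanh(sK)$, $b_1=1/K$ and $b_2=1/K-c$. A steady state exists exactly when $cK<1$, and then
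\[
Ee^{-\alpha^TW^*}=\frac{(1-cK)\,\alpha_2}{\alpha_2-s\tanh(sK)}\cdot\frac1K\int_0^Ke^{-\alpha_1y}\,\frac{\cosh(s(K-y))}{\cosh(sK)}\,\de y .
\]

\bigskip\noindent
{\bf Infinite buffers and jumps of both signs}
\\
From now on $Y$ is any L\'evy process in $\R^n$, with $Ee^{-\alpha^TY(t)}=e^{\tilde\varphi(\alpha)t}$ for purely imaginary $\alpha$. The parallel workloads are $Z_v(t)=Y_v(t)-\inf_{s\le t}Y_v(s)$. We assume that the stations carry a partial order $\prec$ with the following property.
\begin{itemize}
\item[(C)] Each set $\{j:j\succ v\}$ is totally ordered, $Y_v-Y_u$ is nondecreasing if $u\prec v$, and $Y_u,Y_v$ are independent if $u,v$ are incomparable.
\end{itemize}
The processes $Y$ of cases (A) and (B) satisfy (C). Fix purely imaginary vectors $\alpha,\beta$, and put $\gamma^v=\beta+\alpha_{\succ v}$ and $\chi_v=\tilde\varphi(\gamma^v+\alpha_{\preceq v})$. Define
\begin{align}
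k_v(s)&=\frac1s\,E\Big[e^{-(\gamma^v)^TY(s)}\big(1-e^{-\alpha_vY_v(s)}\big);\,Y_v(s)<0\Big],\\
\mu_v(\de s)&=\delta_0(\de s)+e^{-\chi_vs}\sum_{j\ge1}\frac{k_v^{*j}(s)}{j!}\,\de s .
\end{align}
The function $k_v$ is continuous on $(0,\infty)$. It is $O(s^{-1/2})$, because $E|1-e^{-\alpha_vY_v(s)}|^2=O(s)$. So $\mu_v$ is a locally finite complex measure on $\R_+$. Let $\mathcal C_t$ be the set of $s\in\R_+^n$ with $\sum_{v\in\pi}s_v\le t$ for every totally ordered set $\pi$ of stations. This is a dilated chain polytope \cite{stanley}.

\begin{theorem}\label{thm3}
Under (C), for all $t\ge0$ and purely imaginary $\alpha,\beta$,
\begin{equation}\label{eq:closed}
Ee^{-\alpha^TZ(t)-\beta^TY(t)}=e^{\tilde\varphi(\alpha+\beta)t}\int_{\mathcal C_t}\mu_1(\de s_1)\cdots\mu_n(\de s_n).
\end{equation}
\end{theorem}

\begin{proof}
Consider the bounded continuous functions
\begin{align*}
\Gamma_v(t)&=E\exp\Big(-(\gamma^v)^TY(t)-\alpha_vZ_v(t)-\sum_{u\prec v}\alpha_uZ_u(t)\Big),\\
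H_v(t)&=E\exp\Big(-(\gamma^v)^TY(t)-\alpha_vY_v(t)-\sum_{u\prec v}\alpha_uZ_u(t)\Big).
\end{align*}
With hats denoting Laplace transforms in $t$, we first show that
\begin{equation}\label{eq:ladder}
\hat\Gamma_v(q)=e^{\hat k_v(q)}\hat H_v(q),\qquad q>0 .
\end{equation}
Let $S(i)=Y(i\varepsilon)$ and $z=e^{-q\varepsilon}$. Define $\Gamma^\varepsilon(i)$ and $H^\varepsilon(i)$ as above, with the walk $S$ and its coordinatewise reflection in place of $Y$ and $Z$. Let $\eta_1<\eta_2<\ldots$ be the strict descending ladder epochs of $S_v$, and put $\Lambda(\gamma)=E[z^{\eta_1}e^{-\gamma^TS(\eta_1)};\eta_1<\infty]$ for purely imaginary $\gamma$.

Before $\eta_1$ the walk $S_v$ equals its reflection. At $\eta_1$ the reflections of all $S_u$, $u\preceq v$, vanish, because the increments of $S_u$ are at most those of $S_v$. Splitting the sums at $\eta_1$ therefore gives
\begin{equation}\label{eq:renew}
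\big(1-\Lambda(\gamma^v)\big)\sum_{i\ge0}z^i\Gamma^\varepsilon(i)=\big(1-\Lambda(\gamma^v+\alpha_v\mathbf 1_v)\big)\sum_{i\ge0}z^iH^\varepsilon(i),
\end{equation}
both sides being the expected sum over $i<\eta_1$.

Suppose that $S_v(i)<0$, and that $i$ is a ladder epoch for exactly $j$ of the cyclic shifts of the first $i$ steps. By the cycle lemma \cite[XII.6]{feller}, $j\ge1$, and $\eta_j=i$ for each of those shifts. Shifts do not change the vector $S(i)$. Hence
\[
\sum_{j\ge1}\frac1jP\big(\eta_j=i,\,S(i)\in\cdot\,\big)=\frac1iP\big(S_v(i)<0,\,S(i)\in\cdot\,\big),
\]
and summing over $i$ gives the Baxter-Spitzer identity in the form
\[
1-\Lambda(\gamma)=\exp\Big(-\sum_{i\ge1}\frac{z^i}iE\big[e^{-\gamma^TS(i)};\,S_v(i)<0\big]\Big).
\]
So \eqref{eq:renew} reads
\[
\varepsilon\sum_{i\ge0}z^i\Gamma^\varepsilon(i)=\exp\Big(\varepsilon\sum_{i\ge1}z^ik_v(i\varepsilon)\Big)\,\varepsilon\sum_{i\ge0}z^iH^\varepsilon(i).
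\]
Let $\varepsilon\downarrow0$. As $Y$ is right continuous and a.s.\ continuous at $t$, we have $\Gamma^\varepsilon(\lfloor t/\varepsilon\rfloor)\to\Gamma_v(t)$, and likewise for $H^\varepsilon$. Dominated convergence, with the bound on $k_v$, gives \eqref{eq:ladder}.

Let $C(v)$ be the set of maximal elements of $\{u:u\prec v\}$. By (C), the sets $\{u:u\preceq c\}$, $c\in C(v)$, partition this set and are mutually incomparable. All $\gamma^c$, $c\in C(v)$, equal $\gamma=\gamma^v+\alpha_v\mathbf 1_v$. Lemma~\ref{lem:ind} gives
\[
e^{-\tilde\varphi(\gamma)t}H_v(t)=\prod_{c\in C(v)}e^{-\tilde\varphi(\gamma)t}\Gamma_c(t),\qquad
\chi_v-\tilde\varphi(\gamma)=\sum_{c\in C(v)}\big(\chi_c-\tilde\varphi(\gamma)\big).
\]
With $g_v(t)=e^{-\chi_vt}\Gamma_v(t)$, it follows that $e^{-\chi_vt}H_v(t)=\prod_cg_c(t)$. Inverting \eqref{eq:ladder} yields
\[
g_v(t)=\int_{[0,t]}\prod_{c\in C(v)}g_c(t-s)\,\mu_v(\de s).
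\]
By induction, $g_v(t)$ is the integral in \eqref{eq:closed} for the stations $u\preceq v$. A last use of Lemma~\ref{lem:ind}, with $\gamma=\beta$, shows that the left side of \eqref{eq:closed} is $e^{\tilde\varphi(\alpha+\beta)t}$ times the product of $g_v(t)$ over the maximal stations $v$.
\end{proof}

The forest structure in (C) need not be assumed in advance.

\begin{corollary}\label{cor2}
Suppose that no $Y_v$ is monotone, and that any two coordinates of $Y$ either are independent or have a monotone difference. Then the coordinates split into two independent groups $Y'$ and $Y''$, one possibly empty, such that $Y'$ and $-Y''$ satisfy (C). For purely imaginary $\alpha=(\alpha',\alpha'')$, the transform $Ee^{-\alpha^TZ(t)}$ is the product of \eqref{eq:closed} for $Y'$ at $(\alpha',0)$ and \eqref{eq:closed} for $-Y''$ at $(\alpha'',-\alpha'')$.
\end{corollary}

\begin{proof}
Put $u\prec v$ if $Y_v-Y_u$ is nondecreasing, ordering identical coordinates by their indices. Incomparable coordinates are then independent. Call a station a {\em fork} if two incomparable stations lie above it, and a {\em join} if two lie below it.

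Let $u$ be a fork, below the incomparable stations $j$ and $j'$. Then $Y_j-Y_{j'}$ has bounded variation. By independence so has $Y_j$, and hence so has $Y_u$. A positive jump of $Y_u$ would be a common jump of $Y_j$ and $Y_{j'}$, so there is none. Not being monotone, $Y_u$ has positive drift. Symmetrically, at a join $v$ the process $Y_v$ has bounded variation, negative drift and some positive jumps. The drifts rule out $u\preceq v$, and the jumps rule out $v\preceq u$.

If some fork were connected to some join in the comparability graph, take a shortest such path. It has an interior vertex, whose two neighbours on the path are incomparable. By transitivity they are both above it or both below it. So this vertex is a fork or a join, which gives a shorter path, a contradiction.

Let $Y'$ consist of the components without forks, and $Y''$ of the others, which have no joins. Then $Y'$ and $-Y''$ satisfy (C), and they are independent by Lemma~\ref{lem:ind} with $\gamma=0$. By time reversal, the workload vector of $Y''$ at time $t$ is distributed as its vector of running maxima. That vector equals the workload of $-Y''$ plus $Y''(t)$, which gives the last statement.
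\end{proof}

If every $Y_v$ drifts to $-\infty$, the steady-state transform follows by letting $t\to\infty$. For a total order, a steady-state product formula is already given in \cite[Proposition~3.1]{ddr}. The main point of \eqref{eq:closed} is that it admits incomparable stations.

\bigskip\noindent
{\bf Remark 2.}
Take (A) with $X_1(t)=J_1(t)-t$ and $X_k=J_k$ for $k\ge2$, where $J$ is compound Poisson with nonnegative jumps. Then $L_{k-1}$ is the service capacity left unused by classes $1,\ldots,k-1$. So Corollary~\ref{cor1} gives the joint workload in a preemptive priority queue with a separate workload limit for each class, where excess work is rejected. Also, since $Z(t)$ is distributed as the vector of running maxima of $Y$, Corollary~\ref{cor2} determines the finite-horizon joint survival probabilities of insurance lines whose net losses $Y_v$ satisfy its assumptions.

\bigskip\noindent
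{\bf Remark 3.}
The buffer sizes bound the contents $W_v$. In terms of the parallel queues of a line, they bound $Z_1$ and the differences $Z_k-Z_{k-1}$. We do not solve the different model in which each $Y_k$ is separately reflected in a bounded interval. Nor do we treat dependent inputs on different branches, or a junction that is faster than one of its feeders. These restrictions enter through Lemma~\ref{lem:ind} and Lemma~\ref{lem:path}(ii), respectively.

\end{document}
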